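\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\F{\mathbb F}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cR{\mathcal R}
\def\cS{\mathcal S}
\def\cU{\mathcal U}
\def\cV{\mathcal V}
\def\cY{\mathcal Y}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\pn{\partial_\nu}
\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

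\begin{document}

\title{\bf Exact Controllability of a Refined Stochastic Plate Equation with Localized Boundary Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L\"u and Wang proved that the refined stochastic plate equation is exactly controllable in $H^{-1}\times(H^3\cap H_0^2)^*$ by two interior controls and two controls on the whole boundary. We keep their hypotheses and their interior controls, and show that the boundary controls are needed only where $\pn\vp>0$, for any one function $\vp$ with positive definite Hessian. One boundary control is square integrable, and the other can be confined to a fixed finite-dimensional space of smooth adapted processes. This holds at every positive time, both in the above space and in the natural state space $L^2\times H^{-2}$. The second boundary control cannot be discarded in general: on every smooth bounded domain there are smooth coefficients for which neither boundary control can be set to zero. For deterministic time-independent coefficients we characterize when it can be discarded. The main tool is a global Carleman estimate with no observation on the uncontrolled clamped part of the boundary.
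\end{abstract}

\section{Introduction}

Fix $T>0$. We work on a complete probability space $(\Omega,\cF,\mathbb P)$ carrying a real standard Brownian motion $W$, with augmented natural filtration $\{\cF_t\}_{t\ge0}$. In particular, $\cF_0$-measurable random variables are deterministic. For a Banach space $H$, the symbols $L^2_{\cF_t}(\Omega;H)$, $L^p_\F(0,T;H)$ and $C_\F([0,T];L^2(\Omega;H))$ stand for the usual spaces of $\cF_t$-measurable random variables and of adapted processes (see \cite[Section 2.6]{LZ}).

Let $G\subset\R^n$, $n\ge1$, be a bounded connected open set whose boundary $\Gamma$ is of class $C^4$, with outer unit normal $\nu$. Put $Q=(0,T)\times G$, $\Sigma=(0,T)\times\Gamma$ and $V=H^3(G)\cap H^2_0(G)$. The norm and inner product of $L^2(G)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$.

This paper concerns the refined stochastic plate equation of \cite{YZ,LW}:
\begin{equation}\label{sys}
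\left\{\begin{alignedat}{2}
&dy=\hat y\,dt+(a_3y+f)\,dW(t)&&\quad\text{in }Q,\\
&d\hat y+\Delta^2y\,dt=(a_1y+a_2\cdot\nabla y+a_5g)\,dt+(a_4y+g)\,dW(t)&&\quad\text{in }Q,\\
&y=h_1,\quad \pn y=h_2&&\quad\text{on }\Sigma,\\
&(y(0),\hat y(0))=Y_0&&\quad\text{in }G.
\end{alignedat}\right.
\end{equation}
The state is $Y=(y,\hat y)$ and the controls are $f,g,h_1,h_2$. Throughout, we make the same assumptions as \cite{LW}:
\[
a_1,a_3,a_4\in L^\infty_\F(0,T;W^{1,\infty}(G)),\quad
a_2\in L^\infty_\F(0,T;W^{2,\infty}(G;\R^n)),\quad
a_5\in L^\infty_\F(0,T;W^{3,\infty}(G)).
\]
We use the two state spaces
\[
\cY_0=L^2(G)\times H^{-2}(G),\qquad \cY_1=H^{-1}(G)\times V^*,
\]
and, for the adjoint equation, the spaces
\[
\cH_{-1}=H^1_0(G)\times H^{-1}(G),\qquad \cH_0=H^2_0(G)\times L^2(G),\qquad \cH_1=V\times H_0^1(G).
\]
For $k=0,1$, the pairing $\pair{(y,\hat y)}{(z,\hat z)}=\langle\hat y,z\rangle-\langle y,\hat z\rangle$ identifies $\cY_k$ with the dual of $\cH_k$.

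Set $b=a_1-\operatorname{div}a_2-a_4a_5$. For $\tau\in(0,T]$, the adjoint equation of \eqref{sys} is
\begin{equation}\label{bsde}
\left\{\begin{alignedat}{2}
&dz=\hat z\,dt+(Z-a_5z)\,dW(t)&&\quad\text{in }(0,\tau)\times G,\\
&d\hat z+\Delta^2z\,dt=(bz-a_2\cdot\nabla z-a_3\hat Z+a_4Z)\,dt+\hat Z\,dW(t)&&\quad\text{in }(0,\tau)\times G,\\
&z=\pn z=0&&\quad\text{on }(0,\tau)\times\Gamma,\\
&(z(\tau),\hat z(\tau))=X^\tau&&\quad\text{in }G.
\end{alignedat}\right.
\end{equation}
For $k=0,1$ and $X^\tau\in L^2_{\cF_\tau}(\Omega;\cH_k)$, it has exactly one solution with $X=(z,\hat z)\in C_\F([0,\tau];L^2(\Omega;\cH_k))$ and $(Z,\hat Z)\in L^2_\F(0,\tau;\cH_k)$. This solution depends continuously on $X^\tau$ (see \cite[Section 4.2]{LZ}).

Let $A=\Delta^2$ with $D(A)=H^4(G)\cap H^2_0(G)$, and let $\Pi_N$ be the projection onto its first $N$ eigenfunctions. One has $D(A^{1/4})=H^1_0(G)$, $D(A^{1/2})=H^2_0(G)$ and $D(A^{3/4})=V$ (see \cite{LT}). Hence $\cA(z,\hat z)=(\hat z,-Az)$ generates a group on each $\cH_k$. Boundary traces of solutions are always understood as the limits given by the next result, which is proved in Section \ref{s2}.

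\begin{proposition}\label{hidden}
Let $k\in\{0,1\}$, $X(0)\in\cH_k$ and $\Phi,\Psi\in L^2_\F(0,T;\cH_k)$. Let $X=(z,\hat z)$ be the mild solution of $dX=(\cA X+\Phi)dt+\Psi\,dW(t)$. Then $\Delta\Pi_Nz|_\Gamma$, and for $k=1$ also $\nabla\Delta\Pi_Nz|_\Gamma$, converge in $L^2_\F(0,T;L^2(\Gamma))$ as $N\to\infty$. The norms of the limits are at most
$C\big(|X(0)|_{\cH_k}+|\Phi|_{L^2_\F(0,T;\cH_k)}+|\Psi|_{L^2_\F(0,T;\cH_k)}\big)$.
\end{proposition}

\begin{definition}[\cite{LW}]
Let $Y_0\in\cY_1$, $(f,g)\in L^2_\F(0,T;\cY_1)$ and $h_1,h_2\in L^2_\F(0,T;L^2(\Gamma))$. We call $Y\in C_\F([0,T];L^2(\Omega;\cY_1))$ a transposition solution of \eqref{sys} when the identity
\begin{equation}\label{dual}
\E\pair{Y(\tau)}{X^\tau}-\pair{Y_0}{X(0)}
=\E\int_0^\tau\pair{(f,g)}{(Z,\hat Z)}dt+\E\int_0^\tau\!\!\int_\Gamma(h_1\pn\Delta z-h_2\Delta z)\,d\Gamma dt
\end{equation}
holds for all solutions of \eqref{bsde} with $\tau\in(0,T]$ and $X^\tau\in L^2_{\cF_\tau}(\Omega;\cH_1)$.
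\end{definition}

By \cite[Proposition 1.2]{LW}, this solution exists, is unique, and depends continuously on the data.

The boundary controls will be supported in a relatively open set $\Gamma_0\subset\Gamma$ of the following kind.

\begin{condition}\label{cond}
There is $\vp\in C^2(\overline G)$ such that $\nabla^2\vp$ is positive definite on $\overline G$ and
$\{x\in\Gamma:\pn\vp(x)>0\}\subset\Gamma_0$.
\end{condition}

The choice $\vp=|x-x_0|^2$ shows that $\Gamma_0$ can be any open set containing
\[
\Gamma(x_0)=\{x\in\Gamma:(x-x_0)\cdot\nu(x)>0\}
\]
for some $x_0\in\R^n$. Thus $\Gamma_0=\Gamma$ is always allowed. If $G$ is a ball, so is every open cap strictly larger than a hemisphere.

Put $\cU=L^2_\F(0,T;L^2(\Gamma_0))$, with elements extended by zero to $\Gamma$. Let $\cD\subset\cU$ be the linear span of the processes $\xi\,\alpha(t)\,e(x)$, where $\xi$ is bounded and $\cF_r$-measurable for some $r\in[0,T)$, $\alpha\in C_0^\infty(r,T)$, and $e\in C^\infty_0(\R^n)$ satisfies $\Gamma\cap\operatorname{supp}e\subset\Gamma_0$. Elements of $\cD$ are smooth and compactly supported in $(0,T)\times\Gamma_0$. Since elementary adapted processes are dense in $\cU$, so is $\cD$.

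In the state space $\cY_k$ we use a main control $h\in\cU$ and an auxiliary control $h'\in\cD$, placed as follows:
\begin{equation}\label{roles}
(h_1,h_2)=(h',h)\ \text{ if }k=0,\qquad (h_1,h_2)=(h,h')\ \text{ if }k=1.
\end{equation}
Our main theorem reads as follows.

\begin{theorem}\label{main}
Assume Condition \ref{cond}. Let $T>0$ and $k\in\{0,1\}$.
\begin{enumerate}[\rm(1)]
\item The states $Y(T)$ reached from $Y_0=0$ with $(f,g)\in L^2_\F(0,T;\cY_k)$, $h\in\cU$ and $h'=0$ form a closed subspace of $L^2_{\cF_T}(\Omega;\cY_k)$ of finite codimension $d_k$.
\item There is a subspace $\cD_k\subset\cD$ of dimension $d_k$ with the following property. For all $Y_0\in\cY_k$ and $Y_T\in L^2_{\cF_T}(\Omega;\cY_k)$, there are $(f,g)\in L^2_\F(0,T;\cY_k)$, $h\in\cU$ and $h'\in\cD_k$ such that the solution of \eqref{sys}, \eqref{roles} belongs to $C_\F([0,T];L^2(\Omega;\cY_k))$ and satisfies $Y(T)=Y_T$ a.s. Moreover,
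\[
|(f,g)|_{L^2_\F(0,T;\cY_k)}+|h|_\cU+|h'|_\cU\le C\big(|Y_0|_{\cY_k}+|Y_T|_{L^2_{\cF_T}(\Omega;\cY_k)}\big).
\]
\end{enumerate}
Here $d_k$, $\cD_k$ and $C$ depend on $G$, $\Gamma_0$, $T$ and the coefficients, but not on $Y_0$ or $Y_T$.
\end{theorem}

\begin{remark}
The main theorem of L\"u and Wang \cite[Theorem 1.3]{LW} gives exact controllability in $\cY_1$ with $h_1\in L^2_\F(0,T;L^2(\Gamma))$ and $h_2\in L^2_\F(0,T;H^{-1}(\Gamma))$. It is contained in the case $k=1$, $\Gamma_0=\Gamma$ of Theorem \ref{main}. They ask whether one can work in $\cY_0$ with more regular controls \cite[Remark 1.2]{LW}, and whether $L^2$ controls on a part of $\Gamma$ suffice \cite[Remark 1.5]{LW}. Theorem \ref{main} answers the first question affirmatively, and the second one under Condition \ref{cond}. The controls $f$ and $g$ still act on all of $G$, which is unavoidable in general by \cite[Theorem 1.4]{LW}.
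\end{remark}

A third question, \cite[Remark 1.4]{LW}, is whether one boundary control can be removed. In our notation, the auxiliary control can be removed precisely when $d_k=0$. The next two theorems show that this often happens, but not always.

\begin{theorem}\label{single}
Assume Condition \ref{cond}. Let $T>0$ and $k\in\{0,1\}$.
\begin{enumerate}[\rm(1)]
\item Suppose that $a_1,a_2,a_4,a_5$ are deterministic and independent of $t$. Then $d_k>0$ if and only if $a_5$ is constant and there are $\sigma\in\mathbb C$ and a complex-valued $\phi\in D(A)\setminus\{0\}$ with
\begin{equation}\label{eig}
\Delta^2\phi-b\phi+a_2\cdot\nabla\phi=\sigma\phi\ \text{ in }G,\qquad \pn^k\Delta\phi=0\ \text{ on }\Gamma_0.
\end{equation}
In particular, for such coefficients one boundary control suffices whenever $a_5$ is not constant.
\item Let the coefficients be general. Suppose that $k=0$ and $\Gamma_0\supset\Gamma(x_0)$ for some $x_0$, or that $k=1$ and $\Gamma_0=\Gamma$. If $(a_1,a_2,a_4)$ is replaced by $(\lambda a_1,\lambda a_2,\lambda a_4)$, then $d_k=0$ for all $\lambda\in\R$ outside a closed discrete set which does not contain $0$.
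\end{enumerate}
\end{theorem}

\begin{theorem}\label{neg}
Suppose that $\Gamma$ is of class $C^\infty$. There are $a_1\in C^\infty(\overline G)$, $a_2\in C^\infty(\overline G;\R^n)$ and nonzero $\phi_0,\phi_1\in C^\infty(\overline G)\cap H_0^2(G)$ such that, for $a_5=0$ and any $a_3,a_4$:
\begin{enumerate}[\rm(1)]
\item $\E\langle\hat y(t),\phi_0\rangle$ is independent of $t$ for every solution of \eqref{sys} with $h_1=0$;
\item $\E\langle\hat y(t),\phi_1\rangle$ is independent of $t$ for every solution of \eqref{sys} with $h_2=0$.
\end{enumerate}
Hence, for these coefficients, exact, null and approximate controllability all fail at every time once either boundary control is removed, even if the other acts on all of $\Gamma$.
\end{theorem}

We derive Theorem \ref{main} from an observability result for the forward equation obtained by putting $Z=\hat Z=0$ in \eqref{bsde}:
\begin{equation}\label{fwd}
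\left\{\begin{alignedat}{2}
&dz=\hat z\,dt-a_5z\,dW(t),\qquad d\hat z+\Delta^2z\,dt=(bz-a_2\cdot\nabla z)\,dt&&\quad\text{in }Q,\\
&z=\pn z=0&&\quad\text{on }\Sigma,\\
&(z(0),\hat z(0))=X_0&&\quad\text{in }G.
\end{alignedat}\right.
\end{equation}
This equation is well posed in $\cH_{-1}$, $\cH_0$ and $\cH_1$. Write $\gamma_0z=\Delta z|_{\Gamma_0}$ and $\gamma_1z=\pn\Delta z|_{\Gamma_0}$. By Proposition \ref{hidden}, $\Lambda_kX_0=\gamma_kz$ defines a bounded operator $\Lambda_k:\cH_k\to\cU$. Let $\cN_k$ be its kernel.

\begin{theorem}\label{obs}
Assume Condition \ref{cond} and let $T>0$. For $k=0,1$,
\begin{equation}\label{obsest}
|X_0|_{\cH_k}\le C\big(|\Lambda_kX_0|_\cU+|X_0|_{\cH_{k-1}}\big)\qquad\text{for all }X_0\in\cH_k.
\end{equation}
The spaces $\cN_0$ and $\cN_1$ are finite-dimensional subspaces of $\cH_1$, and $\cN_0\cap\cN_1=\{0\}$.
\end{theorem}

For the deterministic plate without lower order terms, controllability in $\cY_0$ by $h_2$ alone on $\Gamma(x_0)$ is due to Lions and, for arbitrarily small time, to Zuazua (see \cite{Lions} and its Appendix I). Rough principal coefficients are treated in \cite{EIMO}. The space $\cY_1$ comes from Lasiecka and Triggiani \cite{LT}. For the refined stochastic equation, the closest results known to us are \cite{LW} and the one-dimensional theorem of Yu and Zhang \cite{YZ}, in which two boundary controls act at one endpoint. The recent lifting method of \cite{LW26} turns samplewise deterministic controls into adapted ones. It is formulated for bounded control operators and takes the deterministic result as an input. We do not claim that Condition \ref{cond} is necessary. Note, however, that for Schr\"odinger equations with time-dependent potentials, the geometric control condition does not even imply unique continuation \cite{FLL}.

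The hard part of Theorem \ref{obs} is its last assertion. The third order multiplier of \cite{LW} creates boundary terms in $\nabla\Delta z$ which have no sign when $n\ge2$, and which are therefore observed on all of $\Gamma$. We apply It\^o's formula with a first order multiplier only, and bound the resulting lower order terms by a stationary Carleman estimate, one time frequency at a time.

Several ingredients are borrowed. Estimating traces from the position of the roots of the conjugated symbol is a standard device for Carleman estimates at a boundary; see \cite{Tataru} and, for the bi-Laplacian, \cite{LRR,LRZ}. The passage from stationary to time-dependent estimates follows \cite{BZ,Miller}. The reduction to a finite-dimensional space of invisible solutions goes back to \cite{BLR}. Theorem \ref{single}(1) is in the spirit of the finite-dimensional stochastic Hautus test \cite{ZC}.

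Section \ref{s2} collects weighted identities and resolvent estimates. The Carleman estimate occupies Section \ref{s3}. Theorems \ref{obs} and \ref{main} are proved in Section \ref{s4}, and Theorems \ref{single} and \ref{neg} in Section \ref{s5}.

\section{Some preliminary results}\label{s2}

We begin with the traces of adjoint solutions and the regularity of controlled solutions.

\begin{proof}[Proof of Proposition \ref{hidden}]
Let $\mathcal C(z,\hat z)$ denote $\Delta z|_\Gamma$ if $k=0$, and $(\Delta z,\nabla\Delta z)|_\Gamma$ if $k=1$. For finite combinations $X_0$ of eigenfunctions,
\begin{equation}\label{adm}
\int_0^T|\mathcal Ce^{t\cA}X_0|^2_{L^2(\Gamma)}dt\le C|X_0|^2_{\cH_k}.
\end{equation}
For $k=0$ this is the direct inequality of \cite[Chapter IV]{Lions}. The bound for $\nabla\Delta z$ is \cite[Proposition 1.1]{LW} with zero coefficients and deterministic data. Duhamel's formula, It\^o's isometry and Fubini's theorem turn \eqref{adm} into the asserted bound for $\mathcal C\Pi_NX$. The same bound for $\mathcal C(\Pi_N-\Pi_M)X$, in terms of the data projected by $\Pi_N-\Pi_M$, shows that the sequence is Cauchy.
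\end{proof}

\begin{lemma}\label{wp}
If $Y_0\in\cY_0$, $(f,g)\in L^2_\F(0,T;\cY_0)$, $h_1\in\cD$ and $h_2\in\cU$, then $Y\in C_\F([0,T];L^2(\Omega;\cY_0))$. When $h_1=0$, the solution depends continuously on the data in these spaces, and \eqref{dual} holds for all $X^\tau\in L^2_{\cF_\tau}(\Omega;\cH_0)$.
\end{lemma}

\begin{proof}
For each sample point, let $Y^1$ solve the deterministic plate equation with zero coefficients, zero initial data and boundary data $(h_1,h_2)$. By causality, $Y^1$ is adapted. By the dual form of \eqref{adm} with $k=0$, the contribution of $h_2$ is bounded in $C([0,T];\cY_0)$ by $C|h_2|_{L^2(\Sigma)}$.

For $h_1=\xi\alpha e$, take $\tilde e\in H^2(G)$ with $\tilde e=e$ and $\pn\tilde e=0$ on $\Gamma$. Subtracting $(\xi\alpha\tilde e,0)$ removes this boundary datum and leaves the source $-\xi(\alpha'\tilde e,\alpha\Delta^2\tilde e)$, which is bounded in $\cY_0$. Thus $Y^1\in C_\F([0,T];L^2(\Omega;\cY_0))$.

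Substituting $Y^1+Y^2$ in \eqref{sys} gives an equation for $Y^2$ with homogeneous boundary conditions, lower order operators bounded on $\cY_0$, and sources in $L^2_\F(0,T;\cY_0)$. Let $Y^2$ be its mild solution in $\cY_0$. Apply It\^o's formula to $\pair{\Pi_N(Y^1+Y^2)}{\Pi_NX}$ and let $N\to\infty$, using Proposition \ref{hidden}. This gives \eqref{dual}, so $Y=Y^1+Y^2$. The last assertion follows by density.
\end{proof}

From now until the end of Section \ref{s4} we assume Condition \ref{cond}, and put $\Gamma_1=\Gamma\setminus\Gamma_0$. Fix $\rho\in C^4(\overline G)$ which is positive in $G$ and equals $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$, so that $\pn\rho=-1$. Add a small positive multiple of $\rho$ to $\vp$, and approximate the sum in $C^2(\overline G)$ by a smooth function. In this way we may assume that, for some $c_0,\delta>0$,
\begin{equation}\label{phi}
\vp\in C^\infty(\R^n),\qquad \nabla^2\vp\ge c_0I\ \text{ on }\overline G,\qquad \pn\vp\le-2\delta\ \text{ on }\Gamma_1 .
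\end{equation}
Then $\Gamma_+=\{x\in\Gamma:\pn\vp\ge0\}$ is a compact subset of $\Gamma_0$. The critical points of $\vp$ in $\overline G$, if any, are strict local minima and are finite in number.

For $s\ge1$ define
\[
S=\Delta+s^2|\nabla\vp|^2,\qquad B=s(2\nabla\vp\cdot\nabla+\Delta\vp),\qquad L=e^{s\vp}\Delta e^{-s\vp}=S-B,
\]
and $\|u\|_{j,s}^2=\sum_{i=0}^js^{2(j-i)}\|\nabla^iu\|^2$. We shall use the interpolation inequality
\begin{equation}\label{interp}
s\|u\|_{j-1,s}\le\ve\|u\|_{j,s}+C_\ve s^j\|u\|,\qquad u\in H^j(G),\ \ve>0,
\end{equation}
and the commutator formulas
\begin{equation}\label{comm}
\begin{aligned}
{}[\Delta,B]w&=s\Big(4\sum_{i,j}\vp_{x_ix_j}w_{x_ix_j}+4\nabla\Delta\vp\cdot\nabla w+(\Delta^2\vp)w\Big),\\
[S,B]w&=[\Delta,B]w-4s^3\nabla^2\vp(\nabla\vp,\nabla\vp)w.
\end{aligned}
\end{equation}
For $w\in H^2_0(G)$, two integrations by parts replace $w_{x_ix_j}w_{x_lx_l}$ by $w_{x_ix_l}w_{x_jx_l}$ up to lower order terms. Therefore
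\begin{equation}\label{garding}
\sum_{i,j}(\vp_{x_ix_j}w_{x_ix_j},\Delta w)\ge c_0\|\nabla^2w\|^2-C\|\nabla w\|\|\nabla^2w\|.
\end{equation}

The following weighted identities are verified in Appendix \ref{app}.

\begin{lemma}\label{ident}
For real-valued $u\in H^2(G)$ and $\kappa\in\R$,
\begin{equation}\label{id1}
\begin{aligned}
\|(L+\kappa)u\|^2={}&\|(S+\kappa)u\|^2+\|Bu\|^2\\
&+\int_G\big[4s\nabla^2\vp(\nabla u,\nabla u)+4s^3\nabla^2\vp(\nabla\vp,\nabla\vp)u^2+2su\nabla\Delta\vp\cdot\nabla u\big]dx\\
&+\int_\Gamma\Big\{2s\,\pn\vp\big[|\nabla u|^2-(s^2|\nabla\vp|^2+\kappa)u^2\big]-2\,\pn u\,Bu\Big\}d\Gamma .
\end{aligned}
\end{equation}
For real-valued $w\in D(A)$,
\begin{align}
(L^2w,Bw)&=2\|\nabla Bw\|^2-2s^2\big\||\nabla\vp|Bw\big\|^2+([S,B]w,(S+B)w)-s\int_\Gamma\pn\vp|\Delta w|^2d\Gamma,\label{id2}\\
(\Delta^2w,Bw)&=([\Delta,B]w,\Delta w)-s\int_\Gamma\pn\vp|\Delta w|^2d\Gamma.\label{id3}
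\end{align}
\end{lemma}

All our differential operators have real coefficients. Thus the stationary estimates below hold for complex-valued functions as soon as they hold for real-valued ones.

\begin{lemma}\label{res}
Let $\mu\in\R$, $\phi\in D(A)$ and $F=(\Delta^2-\mu^2)\phi$. Then, with $C$ independent of $\mu$ and $\phi$,
\begin{align}
|\phi|^2_{H^2(G)}+\mu^2\|\phi\|^2&\le C\big(|\gamma_0\phi|^2_{L^2(\Gamma_0)}+|F|^2_{H^{-1}(G)}+\|\phi\|^2\big),\label{R0}\\
|\phi|^2_{H^3(G)}+\mu^2|\phi|^2_{H^1(G)}&\le C\Big(\min\big\{|\mu|\,|\gamma_0\phi|^2_{L^2(\Gamma_0)},\,|\gamma_1\phi|^2_{L^2(\Gamma_0)}\big\}+\|F\|^2+\|\phi\|^2\Big).\label{R1}
\end{align}
\end{lemma}

\begin{proof}
Take $s=1$. We have $(\phi,B\phi)=0$ and $\mu^2\|\phi\|^2=\|\Delta\phi\|^2-(F,\phi)$. Hence \eqref{id3} and \eqref{interp}--\eqref{garding} give
\begin{equation}\label{rel}
|\phi|^2_{H^2(G)}+\mu^2\|\phi\|^2\le C\big(|\Delta\phi|^2_{L^2(\Gamma_+)}+|(F,B\phi)|+|(F,\phi)|+\|\phi\|^2\big).
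\end{equation}
Since $B\phi\in H^1_0(G)$, with norm at most $C|\phi|_{H^2(G)}$, we get \eqref{R0}.

For bounded $\mu$, \eqref{R1} is elliptic regularity. So let $\mu$ be large, and positive without loss of generality. Put $J=\mu\|\phi\|+\mu^{-1}\|F\|$. Elliptic regularity and interpolation give $|\phi|_{H^j(G)}\le C\mu^{j/2-1}J$ for $0\le j\le4$. The left side of \eqref{R1} is therefore at most $C\mu J^2$. By \eqref{rel},
\[
J^2\le C\big(|\Delta\phi|^2_{L^2(\Gamma_+)}+\mu^{-1/2}J\|F\|+\mu^{-2}J^2+\mu^{-2}\|F\|^2\big),
\]
and so, for large $\mu$,
\begin{equation}\label{J}
\mu J^2\le C\big(\mu|\Delta\phi|^2_{L^2(\Gamma_+)}+\|F\|^2\big).
\end{equation}
This proves \eqref{R1} with the first entry of the minimum.

Next let $u=\Delta\phi+\mu\phi$. Then $\|u\|\le CJ$ and $(\Delta-\mu)u=F$, while $u=\Delta\phi$ and $\pn u=\pn\Delta\phi$ on $\Gamma$. Take a smooth $\zeta$ with $\zeta=1$ on $\Gamma_+$ and $\zeta=0$ on $\Gamma_1$. Testing the equation with $\zeta^2u$ yields
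\[
\|\nabla(\zeta u)\|^2+\mu\|\zeta u\|^2=\int_\Gamma\zeta^2u\,\pn u\,d\Gamma+\|u\nabla\zeta\|^2-(F,\zeta^2u).
\]
By the trace inequality, the left side is at least $C^{-1}\mu^{1/2}|\zeta u|^2_{L^2(\Gamma)}$. Multiplying by $\mu^{1/2}$ and using Young's inequality, we find
\[
\mu|\Delta\phi|^2_{L^2(\Gamma_+)}\le C\big(|\gamma_1\phi|^2_{L^2(\Gamma_0)}+\mu^{1/2}J^2+\mu^{1/2}J\|F\|\big).
\]
Insert this in \eqref{J} and absorb the terms containing $J$. This proves \eqref{R1} with the second entry.
\end{proof}

\section{Carleman estimate for the adjoint equation}\label{s3}

Fix a neighborhood $G_*$ in $\overline G$ of the critical points of $\vp$; it may be empty if there are none. Fix also $t_0\in(0,T)$ and $\beta>0$, and introduce the weight
\[
\theta=e^\ell,\qquad \ell(t,x)=s\big[\vp(x)-\beta(t-t_0)^2\big].
\]
Constants in this section may depend on these choices, but not on $s$ or on the frequency $\mu$. Two stationary estimates precede the stochastic one. The first bounds the unknown traces on $\Gamma_1$.

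\begin{lemma}\label{trace}
Let $\psi=\vp-\delta\rho$ and $P=e^{s\psi}(\Delta^2-\mu^2)e^{-s\psi}$. Let $K\ge1$, and let $\zeta\in C^\infty(\R^n)$ equal $1$ near $\Gamma_1$. There is $C>0$ such that, for all large $s$, all real $\mu$ with $|\mu|\le Ks^2$ and all $u\in D(A)$,
\[
\int_{\Gamma_1}\big(s|\nabla^3u|^2+s^3|\nabla^2u|^2\big)d\Gamma\le C\big(\|Pu\|^2+s^{-1}\|\zeta u\|^2_{4,s}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Constant coefficients.} Let $q=(q',q_n)\in\R^n$ with $q_n\ge\delta$ and $|q|\le M:=\max_{\overline G}|\nabla\psi|$. Put $P_q=[(\nabla-sq)\cdot(\nabla-sq)]^2-\mu^2$. We claim that, on $\R^n_+=\{x_n>0\}$,
\begin{equation}\label{half}
\int_{x_n=0}\big(s|\nabla^3u|^2+s^3|\nabla^2u|^2\big)dx'\le C|P_qu|^2_{L^2(\R^n_+)},\qquad u\in H^4(\R^n_+)\cap H^2_0(\R^n_+),
\end{equation}
with $C$ independent of $q$. By scaling we may take $s=1$ and $|\mu|\le K$.

Apply the Fourier transform in $x'$, with dual variable $\eta$, and keep the letter $u$. Write $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$ and $\partial=\partial_{x_n}$. Choose $\alpha_\pm$ with $\alpha_\pm^2=(\eta+iq')\cdot(\eta+iq')\pm\mu$ and $\operatorname{Re}\alpha_\pm\ge0$. Then $P_q$ becomes
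\[
(\partial-r_+)(\partial-r_-)(\partial-r'_+)(\partial-r'_-),\qquad r_\pm=q_n+\alpha_\pm,\quad r'_\pm=q_n-\alpha_\pm .
\]
All four roots are $O(\langle\eta\rangle)$. Also $(\operatorname{Re}\alpha_\pm)^2\ge\operatorname{Re}(\alpha_\pm^2)\ge|\eta|^2-M^2-K$ and $q_n\ge\delta$. Hence $\operatorname{Re}r_\pm\ge C^{-1}\langle\eta\rangle$.

For $v\in H^1(0,\infty)$ and $\operatorname{Re}r>0$, expanding the square gives
\[
|(\partial-r)v|_{L^2}^2=|(\partial-i\operatorname{Im}r)v|_{L^2}^2+(\operatorname{Re}r)^2|v|_{L^2}^2+(\operatorname{Re}r)|v(0)|^2 .
\]
Apply this to $u_1=(\partial-r'_+)(\partial-r'_-)u$ with $r=r_-$, and to $u_2=(\partial-r_-)u_1$ with $r=r_+$. We obtain
\[
\langle\eta\rangle^3|u_1(0)|^2+\langle\eta\rangle|u_2(0)|^2
\le C\langle\eta\rangle^2|u_2|^2_{L^2}+\langle\eta\rangle|u_2(0)|^2\le C|P_qu|^2_{L^2}.
\]
Since $u(0)=\partial u(0)=0$, we have $u_1(0)=\partial^2u(0)$ and $u_2(0)=\partial^3u(0)-(r_-+r'_++r'_-)\partial^2u(0)$. Thus
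\[
\langle\eta\rangle^3|\partial^2u(0)|^2+\langle\eta\rangle|\partial^3u(0)|^2\le C|P_qu|^2_{L^2}.
\]
On $x_n=0$, the only derivatives of order at most three which can be nonzero are $\partial^2u$, $\nabla_{x'}\partial^2u$ and $\partial^3u$. Integration in $\eta$ therefore proves \eqref{half}.

\medskip
\emph{Step 2. Localization.} Let $r=s^{-1/2}$. Cover $\Gamma_1$ by balls of radius $r$ centered at points $p_j\in\Gamma_1$, such that the concentric balls $O_j$ of radius $2r$ have overlap bounded independently of $s$. For large $s$ we have $\zeta=1$ on every $O_j$. Take $\zeta_j\in C_0^\infty(O_j)$, equal to $1$ on the smaller ball, with $|\nabla^i\zeta_j|\le Cr^{-i}$ for $i\le4$.

After a rigid motion, $p_j=0$ and $G$ is given near $0$ by $x_n>\vartheta(x')$, where $\vartheta(0)=0$, $\nabla\vartheta(0)=0$, and $\vartheta$ is bounded in $C^4$ uniformly in $j$. In the coordinates $(x',x_n-\vartheta(x'))$,
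\[
P=\sum_{|\alpha|+i\le4}c_{\alpha i}\,s^i\partial^\alpha-\mu^2
\]
with uniformly bounded coefficients. Those with $|\alpha|+i=4$ are uniformly Lipschitz, and at $0$ they agree with the coefficients of $P_q$ for $q=\nabla\psi(p_j)$. By \eqref{phi}, $q_n=-\pn\vp(p_j)-\delta\ge\delta$.

It follows that $(P-P_q)(\zeta_ju)$ has $L^2$ norm at most $C(r+s^{-1})\|\zeta_ju\|_{4,s}$. The $L^2$ norm of $[P,\zeta_j]u$ is at most $C(rs)^{-1}$ times the norm $\|u\|_{4,s}$ taken over $G\cap O_j$. Both factors are $O(s^{-1/2})$. Finally, since $u$ and $\nabla u$ vanish on $\Gamma$, the change of variables alters the boundary integral in \eqref{half} by at most a constant factor. Apply \eqref{half} to $\zeta_ju$ and sum over $j$.
\end{proof}

For $w\in D(A)$ and $\Gamma'\subset\Gamma$, set
\begin{gather*}
\cE(w)=\|Bw\|^2_{1,s}+s\|w\|^2_{2,s},\qquad \cR(w)=s^2\|Bw\|^2+s^5\|w\|^2,\\
\cB(w;\Gamma')=\int_{\Gamma'}\big(s|\nabla Lw|^2+s^3|Lw|^2\big)d\Gamma,\qquad m(\mu)=\frac{s^6}{(s^3+\mu^2)(s^4+\mu^2)} .
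\end{gather*}
The function $m$ satisfies
\begin{equation}\label{m}
m\le s^{-1},\qquad \mu^2m\le s^2,\qquad \int_\R m\,d\mu\le\pi s,\qquad\int_\R\mu^2m\,d\mu\le\pi s^4 .
\end{equation}
The last two bounds will allow us to handle white noise sources.

\begin{proposition}\label{stat}
For every $\ve>0$ there are $C_\ve,s_\ve>0$ such that
\begin{equation}\label{statest}
\cR(w)\le\ve\,\cE(w)+C_\ve\, m(\mu)\|(L^2-\mu^2)w\|^2+C_\ve\, s^{-1}\cB(w;\Gamma_0)
\end{equation}
for all $s\ge s_\ve$, all $\mu\in\R$ and all $w\in D(A)$ vanishing on $G_*$.
\end{proposition}

\begin{proof}
Put $F=(L^2-\mu^2)w$ and let $K\ge1$. In Steps 1 and 2 we assume $|\mu|\le Ks^2$; there, the constants and the lower bound on $s$ may depend on $K$.

\medskip
\emph{Step 1. An estimate with all traces.} Let $U=Lw$ and $D=\|F\|^2+\cB(w;\Gamma)$. Outside $G_*$, $|\nabla\vp|$ has a positive lower bound. So \eqref{id1} implies, for large $s$, for $|\kappa|\le Ks^2$ and for $u\in H^2(G)$ vanishing on $G_*$, that
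\begin{equation}\label{second}
\|(S+\kappa)u\|^2+\|Bu\|^2+s\|u\|^2_{1,s}\le C\|(L+\kappa)u\|^2+C\int_\Gamma(s|\nabla u|^2+s^3u^2)d\Gamma .
\end{equation}
We use this three times. First take $u=U\mp\mu w$ and $\kappa=\pm\mu$. Then $(L+\kappa)u=F$, and $u$, $\nabla u$ agree with $U$, $\nabla U$ on $\Gamma$. Adding the two inequalities and using the parallelogram law, we get
\[
\|BU\|^2+s^3\|U\|^2+\mu^2\big(\|Bw\|^2+s^3\|w\|^2\big)\le CD .
\]
Next take $u=w$ and $\kappa=0$. There is no boundary term, so $\|Sw\|^2+\|Bw\|^2+s\|w\|_{1,s}^2\le C\|U\|^2$. Since $\|\nabla^2w\|=\|\Delta w\|\le\|Sw\|+Cs^2\|w\|$, it follows that
\[
s^2\|w\|^2_{2,s}+s^3\|Bw\|^2\le Cs^3\|U\|^2\le CD .
\]
Finally take $u=Bw$ and $\kappa=0$. We have $LBw=BU+[S,B]w$, and $\|[S,B]w\|\le Cs\|w\|_{2,s}$ by \eqref{comm}. On $\Gamma$ we have $\nabla^2w=(\Delta w)\,\nu\otimes\nu$, so $Bw=0$ and $|\nabla Bw|\le Cs|U|$ there. Thus $\|B^2w\|^2\le CD$. Altogether,
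\begin{equation}\label{all}
(s^3+\mu^2)\big(\|Bw\|^2+s^3\|w\|^2\big)+\|B^2w\|^2\le CD .
\end{equation}

\medskip
\emph{Step 2. Removal of the traces on $\Gamma_1$.} On $\Gamma_1$ we have $\nabla\vp\cdot\nabla\rho=-\pn\vp\ge2\delta$. Choose a smooth $\zeta$, equal to $1$ near $\Gamma_1$, such that $\nabla\vp\cdot\nabla\rho\ge\delta$ on $\overline G\cap\operatorname{supp}\zeta$. Let $u=e^{-\delta s\rho}w$. With $P$ as in Lemma \ref{trace}, we have $Pu=e^{-\delta s\rho}F$. On $\Gamma$, $|U|\le C|\nabla^2u|$ and $|\nabla U|\le C(|\nabla^3u|+s|\nabla^2u|)$. Lemma \ref{trace} therefore gives
\begin{equation}\label{B1}
\cB(w;\Gamma_1)\le C\|F\|^2+Cs^{-1}\|\zeta u\|^2_{4,s}.
\end{equation}

We claim that $\|\zeta u\|^2_{4,s}\le CD$. For $v\in D(A)$ we have $\|(P-\Delta^2)v\|\le Cs\|v\|_{3,s}$. By elliptic regularity for $A$ and \eqref{interp},
\[
\|v\|_{4,s}\le C(\|Pv\|+s^4\|v\|).
\]
The choice $v=u$ gives $\|u\|_{3,s}\le s^{-1}\|u\|_{4,s}\le C(\|F\|+s^3\|w\|)$. The choice $v=\zeta u$, together with $\|[P,\zeta]u\|\le C\|u\|_{3,s}$, then gives
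\begin{equation}\label{zu}
\|\zeta u\|_{4,s}\le C\big(\|F\|+s^3\|w\|+s^4\|\zeta u\|\big).
\end{equation}
To estimate the last term we use that $B$ is transversal to $\Gamma_1$. Since $vBv=s\operatorname{div}(v^2\nabla\vp)$, every $v\in H^1_0(G)$ supported in $\operatorname{supp}\zeta$ satisfies
\[
(e^{-2\delta s\rho}Bv,v)=2\delta s^2\int_Ge^{-2\delta s\rho}(\nabla\vp\cdot\nabla\rho)v^2dx\ge2\delta^2s^2\|e^{-\delta s\rho}v\|^2 .
\]
Hence $s^2\|e^{-\delta s\rho}v\|\le C\|e^{-\delta s\rho}Bv\|$. Because $w$ is clamped, this applies both to $v=\zeta w$ and to $v=B(\zeta w)$. Consequently,
\[
s^4\|\zeta u\|\le C\|B^2(\zeta w)\|\le C\big(\|B^2w\|+s\|Bw\|+s^2\|w\|\big).
\]
The claim now follows from \eqref{zu} and \eqref{all}.

By \eqref{B1}, $D\le C\|F\|^2+\cB(w;\Gamma_0)+Cs^{-1}D$. For large $s$ the last term is absorbed, and \eqref{all} yields
\[
\cR(w)\le\frac{Cs^2}{s^3+\mu^2}\big(\|F\|^2+\cB(w;\Gamma_0)\big).
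\]
For $|\mu|\le Ks^2$ we have $s^2/(s^3+\mu^2)\le\min\{s^{-1},(1+K^2)m(\mu)\}$. So \eqref{statest} holds in this range, even without the term $\ve\cE(w)$.

\medskip
\emph{Step 3. Large frequencies.} Let $|\mu|\ge Ks^2$. In this step $C$ is independent of $K$. From $\mu^2\|w\|^2=(Lw,(S+B)w)-(F,w)$ we get $\mu^2\|w\|^2\le C\|w\|^2_{2,s}+\mu^{-2}\|F\|^2$. Hence
\begin{equation}\label{hw}
s^5\|w\|^2\le CK^{-2}\cE(w)+s^5\mu^{-4}\|F\|^2 .
\end{equation}

Let $\|\cdot\|_{-3,s}$ be the norm dual to $\|\cdot\|_{3,s}$ on $H^3_0(G)$. In the sense of distributions,
\[
\mu^2Bw=L^2Bw+[B,L^2]w-BF .
\]
Both $L^2$ and $s^{-1}[B,L^2]$ are sums of terms $c(x)s^i\partial^\alpha$ with smooth $c$ and $i+|\alpha|\le4$. Moving up to three derivatives onto the test function, we find
\begin{equation}\label{negnorm}
\mu^2\|Bw\|_{-3,s}\le C\big(\|Bw\|_{1,s}+s\|w\|_{1,s}+s^{-1}\|F\|\big)\le C\big(\cE(w)^{1/2}+s^{-1}\|F\|\big).
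\end{equation}
Let $v=Bw\in H^1_0(G)$ and $r=K^{-1/2}s^{-1}$. Let $v_r\in C_0^\infty(G)$ be the mollification at scale $r$ of $v\mathbf 1_{\{\operatorname{dist}(\cdot,\Gamma)>2r\}}$. Poincar\'e's inequality in the boundary strip and the standard properties of mollifiers give
\[
\|v-v_r\|\le Cr\|\nabla v\|,\qquad \|v_r\|_{3,s}\le Cr^{-3}\|v\| .
\]
Writing $\|v\|^2=(v,v-v_r)+(v,v_r)$, we obtain $\|v\|\le Cr\|\nabla v\|+Cr^{-3}\|v\|_{-3,s}$. With \eqref{negnorm} and $s^4\mu^{-2}\le K^{-2}$, this gives
\[
s\|Bw\|\le CK^{-1/2}\cE(w)^{1/2}+CK^{3/2}s^3\mu^{-2}\|F\| .
\]
Combine this with \eqref{hw} and $s^6\mu^{-4}\le4m(\mu)$. The result is
\[
\cR(w)\le CK^{-1}\cE(w)+CK^3m(\mu)\|F\|^2 .
\]
Choose $K$ with $CK^{-1}\le\ve$, and use Steps 1 and 2 with this $K$.
\end{proof}

We can now state the Carleman estimate.

\begin{theorem}\label{carleman}
There are $C,s_0>0$ with the following property. Let $v\in L^2_\F(0,T;D(A))$ and $\hat v\in L^2_\F(0,T;H^2_0(G))$ be $L^2(G)$-valued It\^o processes which vanish at $t=0$ and $t=T$. Assume that $v=0$ on $(0,T)\times G_*$ and that
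\begin{equation}\label{veq}
dv=\hat v\,dt+g_1\,dW(t),\qquad d\hat v+\Delta^2v\,dt=f_0\,dt+g_2\,dW(t),
\end{equation}
with $f_0,g_2\in L^2_\F(0,T;L^2(G))$ and $g_1\in L^2_\F(0,T;H^1_0(G))$. Then, for $s\ge s_0$,
\begin{equation}\label{carl}
\begin{aligned}
&\E\int_Q\theta^2\big(s\hat v^2+s|\nabla^2v|^2+s^3|\nabla v|^2+s^5v^2\big)dxdt\\
&\quad\le C\,\E\int_Q\theta^2\big(s^{-1}f_0^2+s^4g_1^2+s|\nabla g_1|^2+sg_2^2\big)dxdt\\
&\qquad+C\,\E\int_0^T\!\!\int_{\Gamma_0}\theta^2\big(|\nabla\Delta v|^2+s^2|\Delta v|^2\big)d\Gamma dt .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Put $w=\theta v$ and $p=\theta(\hat v-\ell_tv)$. Note that $\ell_t$ is independent of $x$, and that $|\ell_t|+|\ell_{tt}|\le Cs$. From \eqref{veq},
\begin{equation}\label{weq}
dw=(p+2\ell_tw)dt+\sigma_1dW(t),\qquad dp+L^2w\,dt=H\,dt+\sigma_2dW(t),
\end{equation}
where
\[
H=\theta f_0-(\ell_{tt}+\ell_t^2)w,\qquad\sigma_1=\theta g_1,\qquad\sigma_2=\theta(g_2-\ell_tg_1).
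\]
Let $\overline\cE$, $\overline\cR$ and $\overline\cB$ be the results of applying $\E\int_0^T\cdot\,dt$ to $\cE(w)$, $\cR(w)$ and $s^{-1}\cB(w;\Gamma_0)$, respectively. Set
\[
\cS=\E\int_0^T\big(s^{-1}\|H\|^2+s^4\|w\|^2+s^4\|\sigma_1\|^2+s\|\nabla\sigma_1\|^2+s\|\sigma_2\|^2\big)dt .
\]
Let $\mathcal I$ be the right side of \eqref{carl} with $C=1$. Since $Lw=\theta\Delta v$,
\begin{equation}\label{SB}
\cS+\overline\cB\le C\mathcal I+Cs^{-1}\overline\cE .
\end{equation}

\medskip
\emph{Step 1. The multiplier estimate.} It\^o's formula for $(p,w)$ gives
\[
\E\int_0^T\|p\|^2dt=\E\int_0^T\big[(Lw,(S+B)w)-(H,w)-2\ell_t(p,w)-(\sigma_1,\sigma_2)\big]dt,
\]
and hence
\begin{equation}\label{p}
s\,\E\int_0^T\|p\|^2dt\le C(\overline\cE+\cS).
\end{equation}
Since $p\in H^1_0(G)$, we have $(p,Bp)=0$. It\^o's formula for $(p,Bw)$ thus gives
\begin{equation}\label{ito}
\E\int_0^T(L^2w,Bw)dt=\E\int_0^T\big[(H,Bw)+2\ell_t(p,Bw)+(\sigma_2,B\sigma_1)\big]dt\le C\big(\overline\cR+\cS+s^{-1}\overline\cE\big).
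\end{equation}
Here we used $|2\ell_t(p,Bw)|\le\|p\|^2+Cs^2\|Bw\|^2$ and \eqref{p}.

On the other hand, \eqref{comm} shows that
\[
\Big\|[S,B]w-4s\sum_{i,j}\vp_{x_ix_j}w_{x_ix_j}\Big\|\le Cs^2\|w\|_{1,s},\qquad\|(S+B)w-\Delta w\|\le Cs\|w\|_{1,s}.
\]
By \eqref{garding} and \eqref{interp},
\[
([S,B]w,(S+B)w)\ge4c_0s\|\nabla^2w\|^2-Cs^2\|w\|_{1,s}\|w\|_{2,s}\ge c_0s\|w\|^2_{2,s}-Cs^5\|w\|^2 .
\]
Insert this in \eqref{id2}, and recall that $\pn\vp<0$ on $\Gamma_1$. We get
\[
(L^2w,Bw)\ge C^{-1}\cE(w)-C\cR(w)-Cs^{-1}\cB(w;\Gamma_0).
\]
Together with \eqref{ito}, this shows that for some $C_1$ and all large $s$,
\begin{equation}\label{ER}
\overline\cE\le C_1(\overline\cR+\cS+\overline\cB).
\end{equation}

\medskip
\emph{Step 2. The estimate of $\overline\cR$.} Extend all processes by zero outside $[0,T]$. For $\mu\in\R$ put
\[
\widetilde u(\mu)=\frac1{\sqrt{2\pi}}\int_0^Te^{-i\mu t}u(t)\,dt,\qquad M_j(\mu)=\frac1{\sqrt{2\pi}}\int_0^Te^{-i\mu t}\sigma_j(t)\,dW(t).
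\]
The processes $w$ and $p$ vanish at $t=0$ and $t=T$. So for each $\mu$, almost surely, \eqref{weq} gives
\[
i\mu\widetilde w=\widetilde p+2\widetilde{\ell_tw}+M_1,\qquad i\mu\widetilde p+L^2\widetilde w=\widetilde H+M_2 .
\]
Eliminating $\widetilde p$, we obtain
\[
(L^2-\mu^2)\widetilde w=\widetilde H+M_2+i\mu\big(2\widetilde{\ell_tw}+M_1\big).
\]
By It\^o's isometry, $2\pi\,\E\|M_j(\mu)\|^2=\E\int_0^T\|\sigma_j\|^2dt$ for every $\mu$. Use the first two bounds in \eqref{m} and Plancherel's theorem for $\widetilde H$ and $\widetilde{\ell_tw}$, and the last two bounds for $M_2$ and $M_1$. This yields
\[
\int_\R m(\mu)\,\E\|(L^2-\mu^2)\widetilde w(\mu)\|^2d\mu\le C\cS .
\]
Now $\widetilde w(\mu)\in D(A)$ vanishes on $G_*$, so Proposition \ref{stat} applies to it. Take expectations and integrate in $\mu$. The operators $B$ and $L$ do not depend on $t$, so Plancherel's theorem gives
\begin{equation}\label{RE}
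\overline\cR\le\ve\overline\cE+C_\ve(\cS+\overline\cB).
\end{equation}

\medskip
\emph{Step 3. Return to $v$.} Take $\ve=1/(2C_1)$. Then \eqref{ER}, \eqref{RE} and \eqref{SB} give $\overline\cE+\cS\le C\mathcal I$ for large $s$. Since $v=\theta^{-1}w$ and $\theta\hat v=p+\ell_tw$, the left side of \eqref{carl} is at most $C\overline\cE+Cs\,\E\int_0^T\|p\|^2dt$. In view of \eqref{p}, this proves \eqref{carl}.
\end{proof}

\section{Proof of the observability estimate and of Theorem \ref{main}}\label{s4}

\begin{proof}[Proof of Theorem \ref{obs}]
\emph{Step 1. Proof of \eqref{obsest}.} Let $X=(z,\hat z)$ solve \eqref{fwd} with $X_0\in\cH_k$. Put $\bar z=\E z$ and $\bar F=\E(bz-a_2\cdot\nabla z)$. Taking expectations in \eqref{fwd} removes the stochastic integral. Thus $\E X=(\bar z,\bar z_t)$ and $\bar z_{tt}+\Delta^2\bar z=\bar F$. Since $X_0$ is deterministic,
\begin{equation}\label{duh}
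X_0=e^{-t\cA}\,\E X(t)-\int_0^te^{-r\cA}(0,\bar F(r))\,dr .
\end{equation}
The map $(z,\hat z)\mapsto(0,bz-a_2\cdot\nabla z)$ is bounded from $\cH_{k-1}$ to $\cH_k$, uniformly in time and in the sample point. By well-posedness in $\cH_{k-1}$,
\begin{equation}\label{gain}
|(0,bz-a_2\cdot\nabla z)|_{L^2_\F(0,T;\cH_k)}\le C|X_0|_{\cH_{k-1}} .
\end{equation}

Take $\chi\in C_0^\infty(0,T)$ equal to $1$ on $(T/3,2T/3)$. Let $\phi(\mu)$ and $F(\mu)$ be the Fourier transforms in time of $\chi\bar z$ and of $\chi\bar F+2\chi'\bar z_t+\chi''\bar z$. Then $\phi(\mu)\in H_0^2(G)$ and $(\Delta^2-\mu^2)\phi(\mu)=F(\mu)\in L^2(G)$, so $\phi(\mu)\in D(A)$. Moreover,
\[
\int_\R\big(|F(\mu)|^2_{H^{k-1}(G)}+\|\phi(\mu)\|^2\big)d\mu\le C|X_0|^2_{\cH_{k-1}} .
\]
As $\Pi_N\phi(\mu)\to\phi(\mu)$ in $H^4(G)$, Proposition \ref{hidden} shows that $\gamma_k\phi$ is the Fourier transform of $\chi\,\E\Lambda_kX_0$. Integrate \eqref{R0} in $\mu$ if $k=0$, and \eqref{R1} if $k=1$. By Plancherel's theorem and Jensen's inequality,
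\[
\int_{T/3}^{2T/3}|\E X(t)|^2_{\cH_k}dt\le C\big(|\Lambda_kX_0|_\cU^2+|X_0|^2_{\cH_{k-1}}\big).
\]
With \eqref{duh} and \eqref{gain}, this proves \eqref{obsest}. The embedding $\cH_k\subset\cH_{k-1}$ is compact. Hence $\cN_k$ is finite-dimensional and $\Lambda_k$ has closed range.

\medskip
\emph{Step 2. The inclusion $\cN_0\subset\cH_1$.} Let $X_0\in\cN_0$. Then $\gamma_0\phi(\mu)=0$ for almost every $\mu$, and $F,\phi\in L^2(\R;L^2(G))$. The minimum in \eqref{R1} vanishes, so $\E X\in L^2(T/3,2T/3;\cH_1)$. Since $X_0\in\cH_0$, we also have $(0,\bar F)\in L^2(0,T;\cH_1)$. Now \eqref{duh} gives $X_0\in\cH_1$.

\medskip
\emph{Step 3. Unique continuation.} Let $X_0\in\cN_0\cap\cN_1$. On $(0,T)\times\Gamma_0$, the tangential part of $\lim_N\nabla\Delta\Pi_Nz$ is the distributional tangential gradient of $\lim_N\Delta\Pi_Nz=0$. The normal part is $\gamma_1z=0$. Therefore
\begin{equation}\label{zero}
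\Delta\Pi_Nz\to0\quad\text{and}\quad\nabla\Delta\Pi_Nz\to0\quad\text{in }L^2_\F(0,T;L^2(\Gamma_0)).
\end{equation}

Suppose that $z\not\equiv0$. Let $\mathcal K\subset\overline G$ be the support of the measure $\big(\E\int_0^Tz^2dt\big)dx$, and let $M=\max_{\mathcal K}\vp$. If $c$ is a critical point of $\vp$ with $\vp(c)\ge M$, then $\vp>M$ on a punctured neighborhood of $c$, and so $z=0$ a.e.\ near $c$. We can therefore choose $\ve>0$, and a small ball around each critical point, such that on each ball either $\vp\le M-2\ve$ or $z=0$. Let $\zeta\in C^\infty(\R^n)$ equal $1$ outside these balls and vanish on a neighborhood $G_*$ of the critical points. Then $\zeta z=z$ where $\vp>M-2\ve$.

Fix $t_0\in(0,T)$, and $\chi\in C_0^\infty(0,T)$ equal to $1$ near $t_0$. Choose $\beta$ so large that $\vp(x)-\beta(t-t_0)^2\le M-2\ve$ on $\operatorname{supp}\chi'\times\overline G$. The processes
\[
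v=\chi\zeta z,\qquad\hat v=\zeta(\chi\hat z+\chi'z)
\]
satisfy \eqref{veq} with $g_1=-a_5v$, $g_2=-\chi'\zeta a_5z$ and $f_0=bv-a_2\cdot\nabla v+f_*$, where
\[
f_*=\zeta(2\chi'\hat z+\chi''z)+\chi\big([\Delta^2,\zeta]z+z\,a_2\cdot\nabla\zeta\big).
\]
Since $X_0\in\cH_1$, both $f_*$ and $g_2$ belong to $L^2_\F(0,T;L^2(G))$. Both vanish where $\vp-\beta(t-t_0)^2>M-2\ve$.

To justify the use of Theorem \ref{carleman}, first replace $(z,\hat z)$ by $(\Pi_Nz,\Pi_N\hat z)$ in the definition of $(v,\hat v)$. As $N\to\infty$, the corresponding sources converge to $f_0,g_2$ in $L^2_\F(0,T;L^2(G))$ and to $g_1$ in $L^2_\F(0,T;H^1_0(G))$. For $u\in D(A)$ we have on $\Gamma$
\[
|\Delta(\zeta u)|+|\nabla\Delta(\zeta u)|\le C(|\Delta u|+|\nabla\Delta u|).
\]
So the boundary term tends to zero by \eqref{zero}. Thus $(v,\hat v)$ satisfies \eqref{carl} without the boundary term.

For large $s$, the contributions of $g_1$ and of $bv-a_2\cdot\nabla v$ are absorbed by the left side. We are left with
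\[
s^5\,\E\int_Q\theta^2v^2dxdt\le Cs\,e^{2s(M-2\ve)}\,\E\int_Q(f_*^2+g_2^2)\,dxdt .
\]
Letting $s\to\infty$ shows that $v=0$ where $\vp-\beta(t-t_0)^2>M-2\ve$. In particular, $z=0$ on $\{\vp>M-\ve\}$ for $t$ near $t_0$. Since $t_0$ is arbitrary and $\ve$ does not depend on it, this contradicts the definition of $M$.

Hence $z\equiv0$. The first equation of \eqref{fwd} then gives $\hat z\equiv0$, and $X_0=0$ by continuity in time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\cL(f,g,h)=Y(T)$, where $Y$ solves \eqref{sys}, \eqref{roles} with $Y_0=0$ and $h'=0$. This operator is bounded from $L^2_\F(0,T;\cY_k)\times\cU$ to $L^2_{\cF_T}(\Omega;\cY_k)$; for $k=0$ we use Lemma \ref{wp}. By \eqref{dual}, its transpose is
\[
\cL^*X^T=\big(Z,\hat Z,(-1)^{k+1}\gamma_kz\big),\qquad X^T\in L^2_{\cF_T}(\Omega;\cH_k),
\]
where $(z,\hat z,Z,\hat Z)$ solves \eqref{bsde} with $\tau=T$.

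Read \eqref{bsde} as a forward equation. Then $X$ is the sum of two processes. One solves \eqref{fwd} with the deterministic datum $X(0)$. The other starts from $0$ and is driven by the sources $(0,a_4Z-a_3\hat Z)dt+(Z,\hat Z)dW(t)$. Forward well-posedness and Proposition \ref{hidden} give
\begin{align*}
|X^T|_{L^2_{\cF_T}(\Omega;\cH_k)}&\le C\big(|X(0)|_{\cH_k}+|(Z,\hat Z)|_{L^2_\F(0,T;\cH_k)}\big),\\
|\Lambda_kX(0)|_\cU&\le|\gamma_kz|_\cU+C|(Z,\hat Z)|_{L^2_\F(0,T;\cH_k)} .
\end{align*}
Hence, by \eqref{obsest},
\[
|X^T|_{L^2_{\cF_T}(\Omega;\cH_k)}\le C\big(|\cL^*X^T|+|X(0)|_{\cH_{k-1}}\big).
\]
The map $X^T\mapsto X(0)$ is bounded into $\cH_k$, and so it is compact into $\cH_{k-1}$. It follows that $\cL^*$ has closed range. By the closed range theorem, the range of $\cL$ is the annihilator of $\ker\cL^*$.

This kernel consists of the final values of the solutions of \eqref{fwd} with $X_0\in\cN_k$. The final value determines $X_0$, by uniqueness for \eqref{bsde}. This proves (1), with
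\begin{equation}\label{dk}
d_k=\dim\cN_k .
\end{equation}

Let $X_0^1,\dots,X_0^{d_k}$ be a basis of $\cN_k$, and let $X^j$ be the corresponding solutions of \eqref{fwd}. By Theorem \ref{obs}, $\Lambda_{1-k}$ is defined and injective on $\cN_k$. Since $\cD$ is dense in $\cU$, the functionals $(\cdot,\Lambda_{1-k}X_0^j)_\cU$ are linearly independent on $\cD$. So there are $e_1,\dots,e_{d_k}\in\cD$ with
\[
(-1)^k(e_i,\Lambda_{1-k}X_0^j)_\cU=\delta_{ij}.
\]
Let $Y^i$ solve \eqref{sys}, \eqref{roles} with $h'=e_i$ and all other data zero. It belongs to $C_\F([0,T];L^2(\Omega;\cY_k))$, by Lemma \ref{wp} when $k=0$. Since $X^j_0\in\cH_1$, identity \eqref{dual} applies and gives $\E\pair{Y^i(T)}{X^j(T)}=\delta_{ij}$. Hence the $Y^i(T)$ span a complement of the range of $\cL$.

Put $\cD_k=\operatorname{span}\{e_1,\dots,e_{d_k}\}$. For $Y_0=0$, the bounded map $(f,g,h,h')\mapsto Y(T)$ sends $L^2_\F(0,T;\cY_k)\times\cU\times\cD_k$ onto $L^2_{\cF_T}(\Omega;\cY_k)$, and so it has a bounded right inverse. Apply this inverse to the difference between $Y_T$ and the final value of the uncontrolled solution starting at $Y_0$. This proves (2).
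\end{proof}

\section{Proof of Theorems \ref{single} and \ref{neg}}\label{s5}

We write $\cP=\Delta^2-b+a_2\cdot\nabla$, and recall a classical uniqueness result.

\begin{lemma}[see \cite{Protter}]\label{ucp}
If $\phi\in H^4(G)$ satisfies $|\Delta^2\phi|\le C(|\phi|+|\nabla\phi|)$ a.e.\ in the connected set $G$, and vanishes on a nonempty open subset, then $\phi=0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{single}]
By \eqref{dk}, we have to decide whether $\cN_k=\{0\}$.

\medskip
\emph{Part (1).} Suppose that $a_5$ is constant and that $\phi\ne0$ satisfies \eqref{eig}. Solve the scalar system
\[
d\alpha=\hat\alpha\,dt-a_5\alpha\,dW(t),\qquad d\hat\alpha=-\sigma\alpha\,dt,\qquad(\alpha(0),\hat\alpha(0))=(1,0).
\]
The real and imaginary parts of $(\alpha\phi,\hat\alpha\phi)$ solve \eqref{fwd} and satisfy $\gamma_kz=0$. Hence $\cN_k\ne\{0\}$.

Conversely, suppose that $\cN_k\neq\{0\}$. Let $\Lambda_k^\tau$ and $\cN_k^\tau$ denote the observation operator and its kernel for the horizon $\tau\in(0,T]$. By Theorem \ref{obs} these kernels are finite-dimensional, and they decrease as $\tau$ increases. So there are $0<\tau_1<\tau_2\le T$ with
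\[
\cN:=\cN_k^{\tau_1}=\cN_k^{\tau_2}\ne\{0\}.
\]
Let $X_0=(z_0,\hat z_0)\in\cN$ and $0<t<\tau_2-\tau_1$. The coefficients of \eqref{fwd} are deterministic and time-independent, and $W(t+\cdot)-W(t)$ is independent of $\cF_t$. Conditioning on $\cF_t$, we get
\[
0=\E\int_t^{t+\tau_1}|\gamma_kz(r)|^2_{L^2(\Gamma_0)}dr=\E\,q(X(t)),\qquad\text{where } q(\cdot)=|\Lambda_k^{\tau_1}\cdot|^2_{L^2_\F(0,\tau_1;L^2(\Gamma_0))}.
\]
Thus $X(t)\in\cN$ a.s.

Let $\Psi\in C_0^\infty(G)^2$ annihilate $\cN$. The real It\^o process $(X(t),\Psi)_{L^2(G)^2}$ vanishes for small $t$. Its drift and diffusion coefficients are continuous, so both vanish at $t=0$. A finite-dimensional space of distributions is weakly closed, and $\Psi$ is arbitrary. Therefore
\begin{equation}\label{inv}
(\hat z_0,-\cP z_0)\in\cN\quad\text{and}\quad(a_5z_0,0)\in\cN\qquad\text{for all }(z_0,\hat z_0)\in\cN .
\end{equation}

Let $\cV$ be the space of first components of elements of $\cN$. By \eqref{inv}, we have $\cN\subset\cV\times\cV$, $\cP\cV\subset\cV$ and $a_5\cV\subset\cV$. In particular $\cV\ne\{0\}$, and $\cV\subset D(A)$ by elliptic regularity. For $X_0\in\cN$ and small $t$, the process $z$ is continuous with values in the finite-dimensional space $\cV$. So $\gamma_kz(t)$ is a classical trace, and letting $t\to0$ shows that $\gamma_k=0$ on $\cV$. Any eigenvector $\phi$ of $\cP$ in the complexification of $\cV$ now satisfies \eqref{eig}.

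Finally, let $\Theta$ be the characteristic polynomial of multiplication by $a_5$ on $\cV$. Then $\Theta(a_5)\phi=0$, so $\phi$ vanishes on the open set $\{x\in G:\Theta(a_5(x))\ne0\}$. By Lemma \ref{ucp}, this set is empty. Hence the continuous function $a_5$ takes finitely many values on the connected set $G$, and is constant.

\medskip
\emph{Part (2).} Write $\Lambda_k(\lambda)$ for the observation operator with parameter $\lambda$; in \eqref{fwd}, the pair $(b,a_2)$ is multiplied by $\lambda$. We first show that $\Lambda_k(0)$ is injective. If $\Lambda_k(0)X_0=0$, then $\E X$ solves \eqref{fwd} with all coefficients equal to zero, has initial value $X_0$, and has zero observation. By Part (1), it is enough to prove that a real $\phi\in D(A)$ with $\Delta^2\phi=\mu^2\phi$, $\mu>0$, and $\gamma_k\phi=0$ must vanish.

Identity \eqref{id3} holds for any smooth $\vp$. With $s=1$ and $\vp=|x-x_0|^2/2$, it reads
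\begin{equation}\label{poh}
4\|\Delta\phi\|^2=\int_\Gamma(x-x_0)\cdot\nu\,|\Delta\phi|^2d\Gamma .
\end{equation}
If $k=0$ and $\Gamma_0\supset\Gamma(x_0)$, this gives $\phi=0$. If $k=1$ and $\Gamma_0=\Gamma$, then $u=\Delta\phi+\mu\phi$ satisfies $(\Delta-\mu)u=0$ in $G$ and $\pn u=0$ on $\Gamma$. So $u=0$, hence $\Delta\phi=0$ on $\Gamma$, and \eqref{poh} again gives $\phi=0$.

Being injective with closed range, $\Lambda_k(0)$ has a bounded left inverse $\mathcal J$. Complexify the spaces and allow $\lambda\in\mathbb C$. The solution of \eqref{fwd} is $X^\lambda=\sum_{j\ge0}\lambda^jX^{(j)}$. Here $X^{(0)}$ is the solution for $\lambda=0$, and $X^{(j+1)}$ solves the same equation with zero initial value and drift source $(0,bz^{(j)}-a_2\cdot\nabla z^{(j)})$. By induction,
\[
\E|X^{(j)}(t)|^2_{\cH_k}\le C\,\frac{(Ct)^j}{j!}\,|X_0|^2_{\cH_k}.
\]
So $\Lambda_k(\lambda)$ is an entire function of $\lambda$, by Proposition \ref{hidden}. The same proposition and \eqref{gain}, applied to $X^\lambda-X^{(0)}$, give
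\[
|(\Lambda_k(\lambda)-\Lambda_k(0))X_0|_\cU\le C(\lambda)|X_0|_{\cH_{k-1}}.
\]
Thus $\mathcal J\Lambda_k(\lambda)-I$ is an entire family of compact operators on $\cH_k$, vanishing at $\lambda=0$. By the analytic Fredholm theorem, $\mathcal J\Lambda_k(\lambda)$ is invertible outside a closed discrete set not containing $0$. For such $\lambda$, the operator $\Lambda_k(\lambda)$ is injective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
Use boundary normal coordinates $(x',\rho)$ near $\Gamma$, with $\rho=\operatorname{dist}(\cdot,\Gamma)$. In these coordinates, $\Delta^2$ equals $\partial_\rho^4$ plus terms with at most three derivatives in $\rho$. Hence the Taylor coefficients in $\rho$ of order at most three can be prescribed, and the equation $\Delta^2\psi=0$ determines all the others recursively. By Borel's lemma, there are smooth functions
\[
\psi_0=\rho^3+O(\rho^4),\qquad\psi_1=\rho^2-\tfrac13(\Delta\rho)|_\Gamma\,\rho^3+O(\rho^4)
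\]
near $\Gamma$ such that $\Delta^2\psi_0$ and $\Delta^2\psi_1$ vanish to infinite order on $\Gamma$. Both functions are clamped and are positive in $G$ near $\Gamma$. Since $\Delta=\partial_\rho^2+(\Delta\rho)\partial_\rho$ plus tangential terms,
\begin{equation}\label{over}
\Delta\psi_0=0,\qquad\pn\Delta\psi_1=0\qquad\text{on }\Gamma .
\end{equation}

The quotient $\psi_0/\psi_1=\rho+O(\rho^2)$ is smooth and has no critical points near $\Gamma$. Extend it from a small collar of $\Gamma$ to a Morse function $r\in C^\infty(\overline G)$ which is positive in $G$. We may assume that $r$ is a quadratic polynomial near each of its finitely many critical points. Indeed, splice $r$ with its second order Taylor polynomial in a small ball around such a point $c$. This changes $\nabla r$ by $O(|x-c|^2)$, uniformly in the radius, and so creates no new critical point.

Choose $\phi_1\in C^\infty(\overline G)$ which is positive in $G$, equals $\psi_1$ near $\Gamma$, and equals $1$ near the critical points of $r$. Put $\phi_0=r\phi_1$, so that $\phi_0=\psi_0$ near $\Gamma$. The function $R=\Delta^2\phi_0-r\Delta^2\phi_1$ vanishes near the critical points of $r$, and vanishes to infinite order on $\Gamma$. Therefore
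\[
a_2=-\frac{R\,\nabla r}{\phi_1|\nabla r|^2},\qquad b=\frac{\Delta^2\phi_1+a_2\cdot\nabla\phi_1}{\phi_1},\qquad a_1=b+\operatorname{div}a_2
\]
are smooth on $\overline G$. As $a_5=0$, this $b$ is the coefficient appearing in \eqref{bsde}. By construction,
\[
\cP\phi_1=0,\qquad\cP\phi_0=r\,\cP\phi_1+R+\phi_1\,a_2\cdot\nabla r=0 .
\]
So $(z,\hat z,Z,\hat Z)=(\phi_j,0,0,0)$ solves \eqref{bsde} for $j=0,1$, for every $\tau$, and for any $a_3,a_4$. By \eqref{over}, the right side of \eqref{dual} vanishes if $j=0$ and $h_1=0$, and also if $j=1$ and $h_2=0$. This proves (1) and (2).
\end{proof}

\appendix

\section{Proof of the weighted identities}\label{app}

\begin{proof}[Proof of Lemma \ref{ident}]
Only the smoothness of $\vp$ is used. From $u_1Bu_2+u_2Bu_1=2s\operatorname{div}(u_1u_2\nabla\vp)$ we get
\begin{equation}\label{skew}
(Bu_1,u_2)+(u_1,Bu_2)=2s\int_\Gamma\pn\vp\,u_1u_2\,d\Gamma .
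\end{equation}

For \eqref{id1} we need the cross term $-2((S+\kappa)u,Bu)$. Observe that
\[
\nabla u\cdot\nabla Bu=s\operatorname{div}(|\nabla u|^2\nabla\vp)+2s\nabla^2\vp(\nabla u,\nabla u)+su\nabla\Delta\vp\cdot\nabla u .
\]
Green's formula therefore gives
\[
-2(\Delta u,Bu)=\int_G\big[4s\nabla^2\vp(\nabla u,\nabla u)+2su\nabla\Delta\vp\cdot\nabla u\big]dx+\int_\Gamma\big(2s\,\pn\vp|\nabla u|^2-2\,\pn u\,Bu\big)d\Gamma .
\]
With $q=s^2|\nabla\vp|^2+\kappa$, we also have
\[
-2(qu,Bu)=-2s\int_Gq\operatorname{div}(u^2\nabla\vp)dx=4s^3\int_G\nabla^2\vp(\nabla\vp,\nabla\vp)u^2dx-2s\int_\Gamma\pn\vp\,qu^2d\Gamma .
\]
The sum of these two formulas yields \eqref{id1}.

Now let $w\in D(A)$ and $v=Bw$. On $\Gamma$ we have $v=0$, $\pn v=2s\,\pn\vp\,\Delta w$ and $Lw=Sw=\Delta w$. Put $I=s\int_\Gamma\pn\vp|\Delta w|^2d\Gamma$. By Green's formula and \eqref{skew},
\[
(L^2w,v)=(Sw-v,\,Sv+Bv)-2I .
\]
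Using \eqref{skew} again, we find $(v,Bv)=0$ and
\begin{align*}
(Sw,Sv)&=(Sw,BSw)+(Sw,[S,B]w)=I+(Sw,[S,B]w),\\
(Sw,Bv)&=-(BSw,v)=-(Sv,v)+([S,B]w,v).
\end{align*}
Hence $(L^2w,v)=-2(Sv,v)+([S,B]w,Sw+v)-I$. Since $-(Sv,v)=\|\nabla v\|^2-s^2\||\nabla\vp|v\|^2$, this is \eqref{id2}. Likewise,
\[
(\Delta^2w,v)=(\Delta w,B\Delta w)+(\Delta w,[\Delta,B]w)-2I=(\Delta w,[\Delta,B]w)-I,
\]
which is \eqref{id3}.
\end{proof}

\end{document}
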